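\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\xm}{x_{*\mathrm{max}}}

\begin{document}
\title{A short proof of the robustness bound for Gaussian process
classification, with its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An adversarial example (AE) is a slightly perturbed input designed to be
misclassified. For Gaussian process (GP) classification, Maeshima and Otsuka
bounded the success probability of an AE in terms of the attacked training point
and its nearest neighbor of the other class. We prove their bound by completing
one square and using $1+2a\le(1+a)^2$. Their statement needs a correction: its
proof uses a hypothesis that the statement omits, and the bound as printed is
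false for small perturbations, even with the Gaussian kernel. Our argument needs
only a weaker hypothesis, which we show to be the weakest possible in terms of
the parameters of the bound. For all remaining parameter values we give the
optimal replacement bound.

\keywords{Gaussian Processes \and Adversarial Examples \and Predictive Variance}
\end{abstract}

\section{Introduction}

\subsection{Adversarial Example}
An attacker can often change the output of a classifier by a small change of its
input \cite{goodfellow}. The altered input is called an adversarial example (AE).
When the classifier returns the sign of a sample from a Gaussian process (GP)
regressor \cite{rw}, an AE succeeds with a probability determined by the ratio of
the predictive mean to the predictive standard deviation. A robustness guarantee
is thus a lower bound on this ratio over all permitted perturbations.

The main theorem of Maeshima \& Otsuka \cite[Theorem~1]{mo} gives such a guarantee
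in closed form. It evaluates a regressor trained on only two points, at the
perturbed input closest to the opposite class. This paper gives a short proof of
that bound and determines when it holds.

\subsection{Related Research}
Cardelli, Kwiatkowska, Laurenti \& Patane \cite{cardelli} bounded the probability
that a GP varies widely on a compact set. Blaas et al.\ \cite{blaas} computed the
range of GP class probabilities by branch and bound. Smith, Grosse, Backes \&
\'Alvarez \cite{smith} bounded the effect of changing a few input coordinates
under the Gaussian kernel.

The only earlier proof of the closed-form bound that we know is the one in
\cite{mo}. It has three lemmas. The first shows by block matrix inversion that
more data reduce the variance. The second shows, by differentiating under the
integral and separating cases, that the error probability grows with the variance.
The third locates the worst perturbation by differentiating a rational function.
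The first two are standard facts, and the third is the step specific to the
theorem.

Our tool is classical. The predictive variance is the minimum of a quadratic
function of the regression weights, so any choice of weights bounds it from above.
This is the defining property of kriging, and Wu \& Schaback \cite{ws} used it to
estimate interpolation errors. Variance bounds from two training points appear in
Williams \& Vivarelli \cite{wv}; see also Lederer, Umlauft \& Hirche \cite{luh}.

What we add is the choice of weights. We compute the two-point weights at one
perturbed input and \emph{keep them fixed} for all the others. The bounds on the
mean and on the variance are then affine in the same variable, and one line
compares them. This replaces all three lemmas at once.

\subsection{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of the bound of \cite{mo}, with the
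same constants and the same class of kernels, on a range that contains the one
treated by the original proof (Theorem~\ref{thm:main}).
\item We show that the printed statement is false (Section~\ref{sec:gauss}), so
that it cannot be proved verbatim. It needs one more hypothesis, and one of its
strict inequalities has an equality case.
\item We show that our hypothesis cannot be weakened, and we give the best bound
when it fails (Theorem~\ref{thm:rest} and Proposition~\ref{prop:opt}). The proof
of Theorem~\ref{thm:main} does not depend on these results.
\end{itemize}

\section{Theoretical Results}

\subsection{Problem Formulation and Assumption}\label{sec:setting}
The setting is that of \cite{mo}. The dataset $\D$ consists of inputs
$x_1,\dots,x_N\in\mathbb{R}^D$ with labels $\mathbf{y}\in\{+1,-1\}^N$. The kernel
$k$ is positive semidefinite, $k(x,x)=\theta$ is constant, and the matrix
$K=(k(x_i,x_j))_{i,j}$ is invertible. With $\kk(x)=(k(x_i,x))_i$, the predictive
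mean and variance are
\[
\mu_\R(x)=\kk(x)^TK^{-1}\mathbf{y},\qquad
\sigma_\R^2(x)=\theta-\kk(x)^TK^{-1}\kk(x).
\]
The classifier $\C$ outputs $-1$ exactly when a sample from
$\mathcal{N}(\mu_\R(x),\sigma_\R^2(x))$ is negative. Writing $\Phi$ for the
standard normal distribution function, we have
\[
\Pr(\C(x)=-1)=\Phi\bigl(-\mu_\R(x)/\sigma_\R(x)\bigr),
\]
which is read as $0$ if $\sigma_\R(x)=0<\mu_\R(x)$.

Fix a training point $x_+$ with label $+1$. Among the training points with label
$-1$, let $x_-$ maximize $k(x_+,\cdot)$, and put $s=k(x_+,x_-)$. Since $K$ is
positive definite, $|s|<\theta$. Fix a number $r$, which measures the size of the
perturbation. Consider a point $x$ with $k(x_+,x)=r$ and $k(x_-,x)=u$. For the
regressor trained on $x_+$ and $x_-$ alone, the weights of $x$ are
\begin{equation}\label{eq:weights}
\begin{pmatrix}w_+(u)\\ w_-(u)\end{pmatrix}
=\begin{pmatrix}\theta&s\\ s&\theta\end{pmatrix}^{-1}
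\begin{pmatrix}r\\ u\end{pmatrix}
=\frac1{\theta^2-s^2}\begin{pmatrix}\theta r-su\\ \theta u-sr\end{pmatrix},
\end{equation}
so the mean and variance of this regressor at $x$ are
\[
\mu_{\R2}(x)=\frac{r-u}{\theta-s},\qquad
v(u)=\theta-\frac{\theta(r^2+u^2)-2sru}{\theta^2-s^2}.
\]

\noindent\textbf{Assumption 1 ($\epsilon$-proximity \cite{mo}).}
\emph{A number $\epsilon\ge0$ is given such that
$|\mu_\R(x)-\mu_{\R2}(x)|\le\epsilon$ and $\mu_\R(x)>0$ whenever $k(x_+,x)=r$.}

\medskip
We make this assumption throughout, and put
\[
m(u)=\frac{r-u}{\theta-s}-\epsilon .
\]
Call $x_*$ \emph{admissible} if $k(x_+,x_*)=r$ and
$r>k(x_-,x_*)+\epsilon(\theta-s)$. Let $\xm$ maximize $k(x_-,\cdot)$ over the
admissible points, and set
\[
t=k(x_-,\xm),\qquad \mu=m(t),\qquad \sigma=\sqrt{v(t)},\qquad
b=\frac{\theta t-sr}{\theta+s}.
\]
Admissibility gives $\mu>0$ and $t<r$. The bound of \cite{mo} is defined only if
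$\xm$ exists and $\sigma>0$, so we suppose both.

\subsection{Maximum Success Probability of AE}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
b\mu\le\sigma^2 .
\end{equation}
Then every admissible $x_*$ satisfies
\begin{equation}\label{eq:msp}
\Pr(\C(x_*)=-1)\;\le\;\Phi\Bigl(-\frac\mu\sigma\Bigr)\;<\;
\frac12\exp\Bigl(-\frac{\mu^2}{2\sigma^2}\Bigr)\;=:\;\phi(r|\D).
\end{equation}
The first inequality is strict unless $\mu_\R(x_*)=\mu$ and
$\sigma_\R(x_*)=\sigma$. Condition \eqref{eq:cond} holds whenever
$r\le\sqrt{\theta(\theta+s)/2}$, and in particular whenever $r<s$.
\end{theorem}

\begin{proof}
For any $x$ and any $w\in\mathbb{R}^N$, expanding
$(w-K^{-1}\kk(x))^TK(w-K^{-1}\kk(x))\ge0$ gives
\begin{equation}\label{eq:trial}
\sigma_\R^2(x)\le\theta-2w^T\kk(x)+w^TKw .
\end{equation}
Let $w$ have entries $w_+(t)$ at $x_+$, $w_-(t)=b/(\theta-s)$ at $x_-$, and $0$
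elsewhere. At $x=\xm$ the right side of \eqref{eq:trial} is $\sigma^2$. On passing
from $\xm$ to $x_*$, the value $k(x_+,\cdot)$ stays fixed and $k(x_-,\cdot)$ drops
by $(\theta-s)h$ for some $h\ge0$. So \eqref{eq:trial} and Assumption~1 give
\[
\sigma_\R^2(x_*)\le\sigma^2+2bh,\qquad \mu_\R(x_*)\ge\mu+h .
\]
By \eqref{eq:cond},
\begin{equation}\label{eq:chain}
\frac{\sigma_\R^2(x_*)}{\sigma^2}\;\le\;1+\frac{2h}{\mu}\;\le\;
\Bigl(1+\frac h\mu\Bigr)^2\;\le\;\frac{\mu_\R^2(x_*)}{\mu^2}.
\end{equation}
Thus $\mu_\R(x_*)/\sigma_\R(x_*)\ge\mu/\sigma$, which is the first inequality of
\eqref{eq:msp}. Equality forces $h=0$, and then both ends of \eqref{eq:chain}
equal $1$. The second inequality is the usual tail bound: for $a>0$,
\begin{equation}\label{eq:tail}
\Phi(-a)=\int_0^\infty\frac{e^{-(a+y)^2/2}}{\sqrt{2\pi}}\,dy
<e^{-a^2/2}\int_0^\infty\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy=\frac12e^{-a^2/2}.
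\end{equation}

For the last assertion, suppose that \eqref{eq:cond} fails. Then $b>0$, so
$sr<\theta t<\theta r$ and hence $r>0$. Substituting the definitions,
\[
0>\sigma^2-b\mu=\theta-\frac{r(r+t)}{\theta+s}+\epsilon b
>\theta-\frac{2r^2}{\theta+s}.
\]
Therefore $r>\sqrt{\theta(\theta+s)/2}>(\theta+s)/2>s$. \qed
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:main}}
\begin{itemize}
\item Theorem~1 of \cite{mo} asserts \eqref{eq:msp} without \eqref{eq:cond}.
However, the proof of Lemma~3 there invokes $r<s$, written as
$\theta_{r1}=r<\theta_s$, although this is not a hypothesis of the theorem.
Theorem~\ref{thm:main} covers all of that range, for every $\epsilon\ge0$.
\item In \cite{mo} the first inequality is printed as strict. It is an equality
when $N=2$, $\epsilon=0$ and $x_*=\xm$. The bound by $\phi(r|\D)$ in
Theorem~\ref{thm:main} is always strict.
\item The domain of the maximization defining $\xm$ is left implicit in \cite{mo}.
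One could also maximize over all $x$ with $k(x_+,x)=r$. If that maximizer is
admissible, nothing changes. If it is not, then $\mu\le0$ and the second
inequality of \eqref{eq:msp} is false.
\item At $x_*=\xm$ we have $h=0$, so \eqref{eq:msp} holds at that point even
without \eqref{eq:cond}.
\end{itemize}

\subsection{Maximum Success Probability of AE in the Remaining Range}
When \eqref{eq:cond} fails, moving away from $\xm$ can increase the standard
deviation by a larger factor than the mean. The bound must then be raised.

\begin{theorem}\label{thm:rest}
Suppose that $b\mu>\sigma^2$. Then
\[
z^2=\frac{(r-\epsilon\theta)^2}{\theta(\theta^2-r^2)}
-\frac{\theta+s}{\theta(\theta-s)}
\]
defines a number $z$ with $0<z<\mu/\sigma$, and every admissible $x_*$ satisfies
\[
\Pr(\C(x_*)=-1)\le\Phi(-z)<\tfrac12e^{-z^2/2}.
\]
\end{theorem}

\begin{proof}
Put
\[
p=\frac r\theta-\epsilon,\quad q=\theta-\frac{r^2}\theta,\quad
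c=\frac{\theta+s}{\theta(\theta-s)},\quad
\beta(u)=\frac{\theta u-sr}{\theta+s}.
\]
Then $\beta(t)=b$ and
\begin{equation}\label{eq:pq}
m(u)=p-c\beta(u),\qquad v(u)=q-c\beta(u)^2 .
\end{equation}
In particular $q\ge\sigma^2>0$ and $\sigma^2-b\mu=q-pb$. The hypothesis gives
$b>0$ and $pb>q$, while $\mu>0$ gives $p>cb>0$. Hence $p^2>cbp>cq$, and
$z^2=p^2/q-c$ is positive. Expanding with \eqref{eq:pq} gives
\begin{equation}\label{eq:square}
m(u)^2-z^2v(u)=\frac cq\bigl(q-p\beta(u)\bigr)^2\ge0 .
\end{equation}
(This is the two-term identity behind Acz\'el's reverse Cauchy--Schwarz
inequality.) At $u=t$ the square is nonzero, so $z<\mu/\sigma$.

Now let $u=k(x_-,x_*)$. Using the weights $w_\pm(u)$ in \eqref{eq:trial} gives
$\sigma_\R^2(x_*)\le v(u)$. Since $\mu_\R(x_*)\ge m(u)>0$, \eqref{eq:square}
yields $\mu_\R(x_*)\ge z\sigma_\R(x_*)$. Together with \eqref{eq:tail} this proves
the theorem. \qed
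\end{proof}

\begin{proposition}\label{prop:opt}
Fix values $\theta,s,r,t,\epsilon$ that occur in the setting of
Section~\ref{sec:setting}. Over all kernels, datasets and admissible points with
these values, the supremum of $\Pr(\C(x_*)=-1)$ is $\Phi(-\mu/\sigma)$ if
\eqref{eq:cond} holds, and $\Phi(-z)$ otherwise.
\end{proposition}

\begin{proof}
If \eqref{eq:cond} holds, let $\tau=t$. Otherwise define $\tau$ by
$\beta(\tau)=q/p\in(0,b)$, so that $m(\tau)^2=z^2v(\tau)$ by \eqref{eq:square}.
In both cases $\tau\le t$, and \eqref{eq:pq} gives $m(\tau)\ge\mu>0$ and
$v(\tau)\ge\sigma^2>0$. In view of the two theorems, it suffices to approach the
probability $\Phi\bigl(-m(\tau)/\sqrt{v(\tau)}\bigr)$.

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb{R}^4$. Choose
$a_+,a_-\in\operatorname{span}(e_1,e_2)$ with squared norms $\theta$ and inner
product $s$. For small $\eta>0$ and $u\in\{t,\tau\}$, put
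\begin{gather*}
a_0=(\cos\eta)\,a_-+\sqrt\theta\,(\sin\eta)\,e_3,\qquad
L=\frac{1+\cos\eta}{\sqrt\theta\,\sin\eta},\\
d_u=w_+(u)a_++w_-(u)a_--\frac\epsilon L\,e_3
+\sqrt{v(u)-\frac{\epsilon^2}{L^2}}\;e_4 .
\end{gather*}
These vectors have squared norm $\theta$, and $\langle a_+,d_u\rangle=r$,
$\langle a_-,d_u\rangle=u$. Let $\psi$ map $\mathbb{R}^D$ onto
$\{a_+,a_-,a_0,d_t,d_\tau\}$, and let $k(x,x')=\langle\psi(x),\psi(x')\rangle$.
Train on preimages $x_+,x_-,x_0$ of $a_+,a_-,a_0$, with labels $+1,-1,+1$.

The GP is $\langle\xi,\psi(\cdot)\rangle$ with $\xi$ standard normal in
$\mathbb{R}^4$. The data determine $\xi_1$ and $\xi_2$, force $\xi_3=L$, and leave
$\xi_4$ standard normal. At a preimage of $d_u$, the predictive mean is therefore
$m(u)>0$ and the predictive variance is $v(u)-\epsilon^2/L^2$.

We have $r\ne\theta$ because $q\ge\sigma^2>0$. Also $r\ne s$, since otherwise
Assumption~1 in the given instance would apply to $x_-$, where the mean is $-1$.
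Hence $r\ne s\cos\eta$ for small $\eta$, and $k(x_+,x)=r$ holds exactly when
$\psi(x)\in\{d_t,d_\tau\}$. The new instance thus satisfies Assumption~1 and has
the prescribed five values. Take $\psi(x_*)=d_\tau$ and let $\eta\to0$, so that
$L\to\infty$. \qed
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:rest}}
\begin{itemize}
\item Together, Theorems~\ref{thm:main} and~\ref{thm:rest} give the optimal bound
under exactly the hypotheses printed in \cite{mo}.
\item When \eqref{eq:cond} fails, $\Phi(-z)>\Phi(-\mu/\sigma)$. By
Proposition~\ref{prop:opt}, any condition on $\theta,s,r,t,\epsilon$ that
guarantees \eqref{eq:msp} therefore implies \eqref{eq:cond}.
\end{itemize}

\section{Results for the Gaussian Kernel}\label{sec:gauss}

\subsection{A Counterexample to the Printed Statement}
Without \eqref{eq:cond}, even the weaker bound $\phi(r|\D)$ can fail by an
arbitrarily large factor. Take $k(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb{R}^2$, and
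let the only training points be $x_+=(0,0)$ and $x_-=(1,0)$. Then $\theta=1$ and
$s=e^{-1}$. Take $\epsilon=0$ and $r=e^{-\delta^2}$ with $0<\delta<1/2$.

The set $k(x_+,x)=r$ is the circle $\|x\|=\delta$, whose points are all closer to
$x_+$ than to $x_-$. So Assumption~1 holds and the whole circle is admissible. We
have $\xm=(\delta,0)$ and $t=rse^{2\delta}$. As $\delta\to0$, \eqref{eq:pq} gives
$\mu\to1$ and
\[
\sigma^2=1-r^2-\frac{r^2(e^{2\delta}-1)^2}{e^2-1}\sim2\gamma\delta^2,
\qquad\gamma=1-\frac2{e^2-1}\in(0,1).
\]
At $x_*=(0,\delta)$ we have $k(x_-,x_*)=rs$, so the predictive mean is $r\to1$ and
the predictive variance is $1-r^2\sim2\delta^2$. Since $\log\Phi(-a)\sim-a^2/2$ as
$a\to\infty$,
\[
\log\Pr(\C(x_*)=-1)\sim-\frac1{4\delta^2},\qquad
\log\phi(r|\D)\sim-\frac1{4\gamma\delta^2}.
\]
Hence $\Pr(\C(x_*)=-1)/\phi(r|\D)\to\infty$.

\subsection{The Parameters of the Original Experiment}
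For the kernel $\theta_1\exp(-\|x-x'\|^2/\theta_2)$ and a perturbation of norm
$\delta$, the inequality $r<s$ means $\delta>\|x_+-x_-\|$. The original argument
thus concerns perturbations longer than the distance to the other class. In
contrast, since $s>0$, condition \eqref{eq:cond} holds as soon as
$r\le\theta_1/\sqrt2$, that is, $\delta^2\ge\frac12\theta_2\log2$. This includes
the values $\delta=10$ and $\theta_2\in\{10,50\}$ of the ImageNet experiment in
\cite{mo}.

\section{Discussion}

\subsection{The Interpretation of the Theorems}
An attacker gains both from a low mean and from a high variance. For the two-point
regressor, aiming at $x_-$ minimizes the mean, but it can also reduce the
variance, because the value at $x_-$ has been observed. Condition \eqref{eq:cond}
says that the effect on the mean dominates. In the counterexample the effect on
the variance dominates, and a sideways perturbation is the stronger attack.

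\subsection{Limitations}
\begin{itemize}
\item As in \cite{mo}, Assumption~1 is a hypothesis. We do not estimate
$\epsilon$.
\item The kernels in Proposition~\ref{prop:opt} have constant diagonal, which is
all that \cite{mo} requires, but they need not be functions of $x-x'$. A
particular kernel or dataset may admit a better bound.
\item We do not treat Theorem~2 of \cite{mo}, which is deduced there from the main
theorem under a further monotonicity assumption.
\end{itemize}

\subsection{Conclusion}
Fixing the regression weights at $\xm$ reduces the bound of Maeshima \& Otsuka to
the single line \eqref{eq:chain}. The condition used in that line is necessary and
sufficient for \eqref{eq:msp} to hold in all models with the given parameters.

\begin{thebibliography}{9}
\bibitem{blaas}
Blaas, A., Patane, A., Laurenti, L., Cardelli, L., Kwiatkowska, M., Roberts, S.:
Adversarial robustness guarantees for classification with Gaussian processes.
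In: AISTATS (2020). arXiv:1905.11876

\bibitem{cardelli}
Cardelli, L., Kwiatkowska, M., Laurenti, L., Patane, A.:
Robustness guarantees for Bayesian inference with Gaussian processes.
In: AAAI (2019)

\bibitem{goodfellow}
Goodfellow, I.J., Shlens, J., Szegedy, C.:
Explaining and harnessing adversarial examples. In: ICLR (2015)

\bibitem{luh}
Lederer, A., Umlauft, J., Hirche, S.:
Posterior variance analysis of Gaussian processes with application to average
learning curves. arXiv:1906.01404 (2019)

\bibitem{mo}
Maeshima, H., Otsuka, A.:
Robustness bounds on the successful adversarial examples in probabilistic models:
Implications from Gaussian processes. arXiv:2403.01896 (2024)

\bibitem{rw}
Rasmussen, C.E., Williams, C.K.I.:
Gaussian Processes for Machine Learning. MIT Press (2006)

\bibitem{smith}
Smith, M.T., Grosse, K., Backes, M., \'Alvarez, M.A.:
Adversarial vulnerability bounds for Gaussian process classification.
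Machine Learning \textbf{112}(3), 971--1009 (2023)

\bibitem{wv}
Williams, C.K.I., Vivarelli, F.:
Upper and lower bounds on the learning curve for Gaussian processes.
Machine Learning \textbf{40}(1), 77--102 (2000)

\bibitem{ws}
Wu, Z., Schaback, R.:
Local error estimates for radial basis function interpolation of scattered data.
IMA Journal of Numerical Analysis \textbf{13}(1), 13--27 (1993)
\end{thebibliography}
\end{document}
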